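# A Short Proof of the Regret Bound for Stochastic Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Wei and Zimmert proved a near-optimal regret bound for an optimistic algorithm in stochastic path problems, where rewards of either sign accumulate until a terminal state is reached. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The proof telescopes the logarithms of two bounded potentials, and its only probabilistic tool is Ville's inequality. A change of measure replaces uniform concentration of the empirical transitions, and one Bellman inequality replaces the episode-by-episode moment and tail estimates. Each term of the resulting bound has smaller logarithmic factors than in the original.

## 1 Introduction

Consider a machine that is operated until it breaks down. Production earns money, maintenance costs money, and the operator's choices affect how long the machine lasts. Income and expenses may both be much larger than the final profit, so a guarantee for learning to operate the machine should scale with the profit alone.

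Dann, Wei and Zimmert (2023) model such tasks as *stochastic path* (SP) problems. Their main theorem bounds the regret of an optimistic algorithm, VI-SP, by $\tilde O(R\sqrt{SAK}+R_{\max}SA+BS^2A)$, where $R$ and $R_{\max}$ measure the signed total reward of an episode. Their proof bounds the sum of suboptimality gaps and the sum of variances of the optimal value function in terms of each other. We keep this outline and give new, shorter proofs of both halves.

1. **The sum of gaps.** The original proof needs a concentration inequality that is uniform over all value vectors, followed by a separate self-bounding estimate for the variance of the estimation error. We need neither. We work with the empirical transitions and return to the true ones by a single change of measure, which rests on the fact that a multinomial probability is at most one.
2. **The sum of variances.** The original proof develops tail bounds for stopped sums, derives five estimates for each episode, and twice applies a Freedman inequality for unbounded increments. We replace these steps by the Bellman inequality of the same MDP with a different reward, namely the variance minus a multiple of the gap.
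3. **A sharper bound.** The shorter proof also saves logarithmic factors, as shown in Table 1.

**Table 1.** The three terms in the regret bound of VI-SP. Here $L=\ln(SA/\delta)+\ln\ln(BT)$, and the other symbols are defined in Section 2.

| | Leading term | $R_{\max}$ term | $B$ term |
|---|---|---|---|
| Dann et al. (2023) | $R\sqrt{SAKL\ln T}$ | $R_{\max}SAL\,\ln T\,\ln\frac{R_{\max}K}{R\delta}$ | $BS^2AL\ln T$ |
| Theorem 1 | $R\sqrt{SAKL}$ | $R_{\max}SAL$ | $BSA(S+L)\ln T$ |

**Related work.** The only earlier proof of the theorem that we know is that of Dann et al. (2023). Besides its outline, we borrow its use of identity (1) below to relate the variance to the total reward and the gaps. VI-SP descends from the stochastic shortest path algorithm of Chen et al. (2021). Its monotone bonus, and the optimism argument based on it, are due to Zhang et al. (2021).

Several of our other devices have precedents. Lee and Oh (2025) absorb variance terms into quadratic functions of the values. Zhou et al. (2026) use a potential to bound the total absolute deviation of the optimal value along an episode. Our change of measure uses the weights of Laplace's add-one rule, which corresponds to the uniform Dirichlet mixture. That mixture yields KL confidence sets for transitions in Jonsson et al. (2020), Ménard et al. (2021) and Al Marjani et al. (2021); here it enters the supermartingale for the regret directly. Summing bonuses pair by pair before applying Cauchy–Schwarz, which saves the $\sqrt{\ln T}$ in the leading term, is standard (see, e.g., Zamir et al., 2026).

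## 2 Preliminaries

An SP problem has a set $\mathcal S$ of $S$ states, a terminal state $g\notin\mathcal S$, a set $\mathcal A$ of $A$ actions, and an initial state $s_{\rm init}\in\mathcal S$. Action $a$ in state $s$ yields a known reward $r(s,a)\in[-1,1]$. The next state is drawn from an unknown distribution $P_{s,a}$ on $\mathcal S\cup\{g\}$. An episode ends on reaching $g$. We write $\tau$ for its number of steps and $G=\sum_{i\le\tau}r(s_i,a_i)$ for its total reward. Policies are deterministic and may depend on the history.

**Assumption 1.** Every policy reaches $g$ with probability one from every state.

Let $\mathbb E^\pi_s$ denote expectation under policy $\pi$ started at $s$. Define $V^\pi(s)=\mathbb E^\pi_s[G]$ and $V^\star=\sup_\pi V^\pi$, with $V^\star(g)=0$, and let $Q^\star(s,a)=r(s,a)+P_{s,a}V^\star$. The scale parameters are
$$
B_\star=\max_s|V^\star(s)|,\qquad R^2=\sup_\pi\mathbb E^\pi_{s_{\rm init}}[G^2],\qquad R_{\max}^2=\max_s\sup_\pi\mathbb E^\pi_s[G^2].
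$$
They are finite under Assumption 1, and following Dann et al. we assume that they are at least $1$.

We use the following two classical results without proof.

**Bellman optimality** (Bertsekas and Tsitsiklis, 1991; Puterman, 2014, Chapter 7). *Under Assumption 1, for any reward function $\rho:\mathcal S\times\mathcal A\to\mathbb R$, some stationary deterministic policy maximizes the expected total reward from all states at once. Its value $U$ satisfies $U(g)=0$ and $U(s)=\max_a\{\rho(s,a)+P_{s,a}U\}$.*

**Ville's inequality** (Ville, 1939). *Let $X_1,X_2,\ldots\ge0$ be an adapted sequence in which each term has conditional mean at most $1$ given the past. With probability at least $1-\delta$, we have $\sum_{t\le N}\ln X_t\le\ln(1/\delta)$ for all $N$ simultaneously.*

### 2.1 Learning Protocol

Steps are numbered consecutively across episodes, starting from $s_1=s_{\rm init}$. At step $t$ the learner plays $a_t$ in state $s_t$ and observes $s_t'\sim P_t:=P_{s_t,a_t}$. If $s'_t\ne g$, then $s_{t+1}=s_t'$. Otherwise a new episode begins at $s_{t+1}=s_{\rm init}$. With $T$ the number of steps in the first $K$ episodes, the regret is
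$$
\mathrm{Reg}_K=KV^\star(s_{\rm init})-\sum_{t\le T}r(s_t,a_t).
$$
A quantity indexed by $t$ is *predictable* if it is determined before $s_t'$ is drawn.

### 2.2 Notation

We write $pf=\sum_xp(x)f(x)$ and, for a distribution $p$, $\mathbb V(p,f)=p(f^2)-(pf)^2$. The gap, the variance and the noise are
$$
\Delta(s,a)=V^\star(s)-Q^\star(s,a)\ge0,\qquad \sigma^2(s,a)=\mathbb V(P_{s,a},V^\star),\qquad \xi_t=V^\star(s_t')-P_tV^\star .
$$
Put $\Delta_t=\Delta(s_t,a_t)$ and $\sigma_t=\sigma(s_t,a_t)$, and let
$$
Z=\sum_{t\le T}\Delta_t,\qquad Y=\sum_{t\le T}\sigma_t^2 .
$$
The $\xi_t$ are martingale differences with conditional variances $\sigma_t^2$. Since $\Delta_t-\xi_t=V^\star(s_t)-V^\star(s'_t)-r(s_t,a_t)$, every episode started at $s$ satisfies
$$
V^\star(s)-G=\sum_{i\le\tau}\Delta_i-\sum_{i\le\tau}\xi_i. \tag{1}
$$

Let $\overline{\ln}\,x=\max\{1,\ln x\}$, and define
$$
L=\ln(SA/\delta)+\ln\overline{\ln}(BT),\qquad \tilde\iota=L\,\overline{\ln}\,T .
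$$
Dann et al. write $\ln$ where we write $\overline{\ln}$, here and in the algorithm. The two agree except at arguments below $e$, where the truncation is needed to make sense of expressions such as $\ln\ln1$. We take $\delta\le1/e$, which loses nothing in a statement that holds with probability $1-O(\delta)$. The notation $O(\cdot)$ denotes an upper bound up to a universal constant.

## 3 The Regret Bound for General Stochastic Path (SP)

We first recall the algorithm of Dann et al. It acts greedily with respect to an optimistic table $Q$ and updates one entry per step.

> **Algorithm 1 (VI-SP).**
>
> *Input:* $B\ge1$, $\delta$, and universal constants $c_1\ge14$ and $c_2\ge2c_1^2$.
>
> Set all counters to $0$, set $Q(s,a)=V(s)=B$ for all $s\in\mathcal S$ and $a\in\mathcal A$, and set $V(g)=0$. For $t=1,2,\dots$, with $Q_t,V_t$ denoting the tables at the start of step $t$:
>
> 1. Play $a_t=\arg\max_aQ_t(s_t,a)$ and observe $s_t'$.
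> 2. Increment $n(s_t,a_t)$ and $n(s_t,a_t,s_t')$. Let $n_t=n(s_t,a_t)$ and $\bar P_t(x)=n(s_t,a_t,x)/n_t$.
> 3. With $\iota_t=\ln(SA/\delta)+\ln\overline{\ln}(Bn_t)$, let
> $$b_t=\max\Big\{c_1\sqrt{\mathbb V(\bar P_t,V_t)\,\iota_t/n_t},\ \ c_2B\iota_t/n_t\Big\}.$$
> 4. Set $Q(s_t,a_t)\leftarrow\min\{r(s_t,a_t)+\bar P_tV_t+b_t,\ Q_t(s_t,a_t)\}$ and then $V(s_t)\leftarrow\max_aQ(s_t,a)$.

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with $B\ge B_\star$. With probability at least $1-12\delta$, simultaneously for all $K\ge1$,*
$$
\mathrm{Reg}_K=O\Big(R\sqrt{SAKL}+R_{\max}SAL+BSA(S+L)\,\overline{\ln}\,T\Big). \tag{2}
$$
*In particular,*
$$
\mathrm{Reg}_K=O\Big(R\sqrt{SAK\tilde\iota}+R_{\max}SA\ln\Big(\frac{R_{\max}K}{R\delta}\Big)\tilde\iota+BS^2A\,\tilde\iota\Big). \tag{3}
$$

Bound (3) is the main theorem of Dann et al. It follows from (2) because $L\le\tilde\iota$, $\ln\frac{R_{\max}K}{R\delta}\ge1$ and $S+L\le2SL$. The full proof of (2) is in Appendix A. It uses one standard scalar concentration bound, which Appendix B derives from Ville's inequality.

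**Proof sketch for Theorem 1.** For a potential $F$ with values in $[1,2]$, write
$$
\ln\frac{F(s_t)}{P_tF}=\ln\frac{F(s_t)}{F(s_t')}+\ln\frac{F(s_t')}{P_tF}.
$$
After summing over $t$, the first term on the right telescopes, and Ville's inequality bounds the second by $\ln(1/\delta)$. So we can bound the sum of any quantity that is paid for by the expected drop $F(s_t)-P_tF$. We do this twice.

The first potential is a concave quadratic function of the error $V_t-V^\star$. Its drop under the empirical distribution $\bar P_t$ pays for $\Delta_t$, up to a bonus. Using $\bar P_t$ in place of $P_t$ costs only $2S/n_t$ per step (Lemma 3). This gives $Z=\tilde O(\sqrt{SAY}+BS^2A)$ (Lemma 4).

The second potential comes from the optimal value for the reward $\sigma^2-8R_{\max}\Delta$. That value is nonnegative, at most $2R_{\max}^2$ everywhere, and at most $2R^2$ at $s_{\rm init}$ (Lemma 5). This gives $Y=\tilde O(R^2K+R_{\max}Z+R_{\max}^2)$ (Lemma 6). Solving the two inequalities and applying (1) proves the theorem.

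## 4 Conclusions and Open Problems

The regret bound for general SP follows from two bounded potentials and Ville's inequality. Rewards of mixed sign need attention only in Lemma 5, which concerns the MDP alone and not the learner. The factor $S^2$ in the lower-order term also has a single source, the excess mass $S/n_t$ of the weights in Lemma 3. We do not know whether VI-SP must incur this factor.

## References

- A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.
- D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.
- L. Chen, M. Jafarnia-Jahromi, R. Jain and H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*, 2021.
- C. Dann, C.-Y. Wei and J. Zimmert. A unified algorithm for stochastic path problems. *ALT*, 2023. arXiv:2210.09255.
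- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2):1055–1080, 2021.
- A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.
- H. Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- P. Ménard, O. Darwiche Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
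- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Upper Bound for General Stochastic Path

We work under the hypotheses of Theorem 1. All high-probability statements hold at all times simultaneously, so they apply at the random time $T$. Sums over $t$ run from $1$ to $T$.

For $u,v\in[1,2]$, the mean value theorem gives $\ln(u/v)=\theta(u-v)$ for some $\theta\in[\frac12,1]$. Hence, for such $u,v$ and any $x,y\ge0$,
$$
u-v\ge x-y\quad\Longrightarrow\quad\ln\frac uv\ge\frac x2-y. \tag{4}
$$

### A.1 Optimism and the sum of gaps

Let $D_t=V_t-V^\star$, and let $b_t^\star$ be the bonus $b_t$ computed with $V^\star$ in place of $V_t$. The tables $Q_t$ and $V_t$ never increase, so $D_t\le2B$ always. Also $D_t(g)=0$.

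**Lemma 2.** *With probability at least $1-5\delta$, for all $t$ we have $Q_t\ge Q^\star$, $D_t\ge0$, and*
$$
|(\bar P_t-P_t)V^\star|\le b_t^\star=O\Big(\sigma_t\sqrt{\iota_t/n_t}+B\iota_t/n_t\Big). \tag{5}
$$

*Proof.* We may draw the successors of each pair $(s,a)$ in advance, as an i.i.d. sequence $x_1,x_2,\ldots$ from $P_{s,a}$. Apply Lemma 7 to the variables $V^\star(x_i)-P_{s,a}V^\star$, with $c=2B$ and confidence parameter $\delta/(SA)$, and take a union bound over pairs. For the pair visited at step $t$ and $n=n_t$, the quantities in that lemma are $m_n=n_t(\bar P_t-P_t)V^\star$, $v_n=n_t\mathbb V(\bar P_t,V^\star)$ and $\ell_n\le\iota_t$. Its first conclusion gives $|(\bar P_t-P_t)V^\star|\le b^\star_t$. Its second gives $\mathbb V(\bar P_t,V^\star)\le2\sigma_t^2+8B^2\iota_t/n_t$. This proves (5).

Optimism follows by induction, starting from $Q_1=B\ge Q^\star$. Suppose $Q_t\ge Q^\star$. Then $D_t\ge0$, and
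$$
\mathbb V(\bar P_t,V^\star)-\mathbb V(\bar P_t,V_t)=-2\bar P_t\big[(V^\star-\bar P_tV^\star)D_t\big]-\mathbb V(\bar P_t,D_t)\le4B\,\bar P_tD_t .
$$
Therefore $(b_t^\star)^2-b_t^2\le(4c_1^2B\iota_t/n_t)\,\bar P_tD_t$. Dividing by $b_t^\star+b_t\ge2c_2B\iota_t/n_t\ge4c_1^2B\iota_t/n_t$ gives $b_t^\star-b_t\le\bar P_tD_t$. Together with (5), this yields
$$
\bar P_tV_t+b_t\ge\bar P_tV^\star+b_t^\star\ge P_tV^\star ,
$$
so $Q_{t+1}\ge Q^\star$. ∎

The next lemma allows us to use Ville's inequality as if $s_t'$ had been drawn from $\bar P_t$.

**Lemma 3.** *Let $F_t:\mathcal S\cup\{g\}\to[1,2]$ be predictable. With probability at least $1-\delta$, for all $T$,*
$$
\sum_t\ln\frac{F_t(s_t')}{\bar P_tF_t}\le\ln\frac1\delta+2S\sum_t\frac1{n_t}.
$$

*Proof.* Define the predictable weights
$$
w_t(x)=\frac{1+\#\{i<t:(s_i,a_i,s_i')=(s_t,a_t,x)\}}{n_t},\qquad x\in\mathcal S\cup\{g\}.
$$
Then $w_t(s_t')=\bar P_t(s_t')$, and $w_t(x)=\bar P_t(x)+1/n_t$ at each of the $S$ other points. Since $1\le F_t\le2$,
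$$
w_tF_t\le\bar P_tF_t+2S/n_t\le e^{2S/n_t}\,\bar P_tF_t. \tag{6}
$$
The variable
$$
X_t=\frac{w_t(s_t')}{P_t(s_t')}\cdot\frac{F_t(s_t')}{w_tF_t}
$$
has conditional mean $\sum_{x:P_t(x)>0}w_t(x)F_t(x)/(w_tF_t)\le1$. By Ville's inequality, $\sum_t\ln X_t\le\ln(1/\delta)$ for all $T$ with probability at least $1-\delta$.

In terms of the counters after step $T$,
$$
\prod_t\frac{P_t(s_t')}{w_t(s_t')}=\prod_{s,a}\left[\frac{n(s,a)!}{\prod_xn(s,a,x)!}\prod_xP_{s,a}(x)^{n(s,a,x)}\right]\le1,
$$
because each bracket is a multinomial probability. Hence $\sum_t\ln\frac{F_t(s_t')}{w_tF_t}\le\sum_t\ln X_t\le\ln\frac1\delta$, and (6) completes the proof. ∎

**Lemma 4.** *With probability at least $1-6\delta$, for all $K$,*
$$
Z=O\Big(\sqrt{SALY}+BSA(S+L)\,\overline{\ln}\,T\Big).
$$

*Proof.* Define
$$
F_t=2-\left(\frac{2B+\max\{D_t,0\}}{4B}\right)^2 .
$$
This function is predictable, takes values in $[1,2]$, is nondecreasing in $t$, and is largest at $g$. We work on the events of Lemmas 2 and 3, so that $0\le D_t\le2B$.

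*One step.* By the triangle inequality for standard deviations, AM–GM, and $2c_1^2\le c_2$,
$$
b_t\le b_t^\star+c_1\sqrt{\frac{\mathbb V(\bar P_t,D_t)\iota_t}{n_t}}\le b_t^\star+\frac{\mathbb V(\bar P_t,D_t)}{8B}+\frac{2c_1^2B\iota_t}{n_t}\le2b_t^\star+\frac{\mathbb V(\bar P_t,D_t)}{8B}.
$$
Let $q_t=Q_t(s_t,a_t)-Q_{t+1}(s_t,a_t)\ge0$ and $y_t=q_t+3b_t^\star$. The greedy choice of $a_t$, the update rule and (5) give
$$
\begin{aligned}
\Delta_t+D_t(s_t)&=Q_t(s_t,a_t)-Q^\star(s_t,a_t)\\
&\le q_t+\bar P_tD_t+(\bar P_t-P_t)V^\star+b_t\\
&\le y_t+\bar P_tD_t+\frac{\mathbb V(\bar P_t,D_t)}{8B}.
\end{aligned}
$$
The curvature of $F_t$ cancels the variance term. Indeed, with $\theta_t=4B+\bar P_tD_t+D_t(s_t)\in[4B,8B]$,
$$
16B^2\big(F_t(s_t)-\bar P_tF_t\big)=\mathbb V(\bar P_t,D_t)+\theta_t\big(\bar P_tD_t-D_t(s_t)\big)\ge4B\Delta_t-8By_t .
$$
By (4),
$$
\frac{\Delta_t-4y_t}{8B}\le\ln\frac{F_t(s_t)}{\bar P_tF_t}=\ln\frac{F_t(s_t)}{F_t(s_t')}+\ln\frac{F_t(s_t')}{\bar P_tF_t}. \tag{7}
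$$

*Summing over steps.* Either $s_t'=s_{t+1}$ or $s_t'=g$, so $F_t(s_t')\ge F_t(s_{t+1})$. For each state $s$, the sequence $\ln F_t(s)$ is nondecreasing and grows by at most $\ln2$ in total. Thus
$$
\sum_t\ln\frac{F_t(s_t)}{F_t(s_t')}\le\ln\frac{F_1(s_1)}{F_{T+1}(s_{T+1})}+\sum_t\ln\frac{F_{t+1}(s_{t+1})}{F_t(s_{t+1})}\le(S+1)\ln2 .
$$
Each entry of $Q$ starts at $B$ and stays above $Q^\star\ge-1-B\ge-2B$, so $\sum_tq_t\le3BSA$. Summing (7), and using Lemma 3, (5) and $\iota_t\le L$, we obtain
$$
Z=O\Big(BSA+BL+\sqrt L\sum_t\frac{\sigma_t}{\sqrt{n_t}}+B(S+L)\sum_t\frac1{n_t}\Big).
$$
Finally, group the steps by state-action pair. This gives $\sum_t1/n_t\le SA(1+\ln T)$ and, by Cauchy–Schwarz,
$$
\sum_t\frac{\sigma_t}{\sqrt{n_t}}\le2\sum_{s,a}\sigma(s,a)\sqrt{n(s,a)}\le2\sqrt{SAY}.\qquad\blacksquare
$$

### A.2 Bounding the sum of variances

**Lemma 5.** *There is a function $W:\mathcal S\cup\{g\}\to[0,2R_{\max}^2]$ with $W(g)=0$ and $W(s_{\rm init})\le2R^2$ such that, for all $(s,a)$,*
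$$
W(s)-P_{s,a}W\ge\sigma^2(s,a)-8R_{\max}\Delta(s,a). \tag{8}
$$

*Proof.* Let $W$ be the optimal value for the reward $\rho=\sigma^2-8R_{\max}\Delta$, and let $\pi$ be a stationary policy attaining it. Bellman optimality gives (8). Every state has an action with $\Delta=0$, and a policy that plays only such actions collects nonnegative $\rho$-rewards. Hence $W\ge0$.

For the upper bounds, run $\pi$ for one episode from $s$, and let $\zeta=\sum_{i\le\tau}\Delta_i$. The states form a finite absorbing Markov chain, so $\tau$ has finite moments of all orders. Taking expectations in (1) gives $\mathbb E_s^\pi[\zeta]=V^\star(s)-V^\pi(s)\le2R_{\max}$ for every $s$. By the Markov property,
$$
\mathbb E^\pi_s[\zeta^2]\le2\,\mathbb E^\pi_s\Big[\sum_{i\le\tau}\Delta_i\sum_{i\le j\le\tau}\Delta_j\Big]=2\,\mathbb E^\pi_s\Big[\sum_{i\le\tau}\Delta_i\,\mathbb E^\pi_{s_i}[\zeta]\Big]\le4R_{\max}\mathbb E^\pi_s[\zeta].
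$$
Orthogonality of martingale differences and (1) now give
$$
\mathbb E^\pi_s\Big[\sum_{i\le\tau}\sigma_i^2\Big]=\operatorname{Var}\Big(\sum_{i\le\tau}\xi_i\Big)=\operatorname{Var}(G+\zeta)\le2\,\mathbb E^\pi_s[G^2]+8R_{\max}\mathbb E^\pi_s[\zeta].
$$
This says that $W(s)\le2\,\mathbb E_s^\pi[G^2]$, which implies both upper bounds. ∎

**Lemma 6.** *With probability at least $1-\delta$, for all $K$,*
$$
Y\le4R^2K+16R_{\max}Z+4R_{\max}^2\ln(1/\delta).
$$

*Proof.* Let $F=1+W/(2R_{\max}^2)$, which takes values in $[1,2]$. By (8) and (4),
$$
\frac{\sigma_t^2-16R_{\max}\Delta_t}{4R_{\max}^2}\le\ln\frac{F(s_t)}{P_tF}=\ln\frac{F(s_t)}{F(s_t')}+\ln\frac{F(s_t')}{P_tF}.
$$
Sum over $t$. Since $F(g)=1$, the first term on the right telescopes in each episode to $\ln F(s_{\rm init})\le R^2/R_{\max}^2$. By Ville's inequality, the second term sums to at most $\ln(1/\delta)$. ∎

### A.3 Bounding the regret

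*Proof of Theorem 1.* Apply Lemma 7 to the sequence $(\xi_t)$ with $c=2B$. With probability at least $1-5\delta$, it gives $|\sum_t\xi_t|=O(\sqrt{LY}+BL)$ for all $K$. This bound and Lemmas 4 and 6 hold together with probability at least $1-12\delta$. Set
$$
\Gamma=\sqrt{SALY},\qquad M=R_{\max}SAL,\qquad J=BSA(S+L)\,\overline{\ln}\,T .
$$
Lemma 4 says that $Z=O(\Gamma+J)$. By (1), it follows that
$$
\mathrm{Reg}_K=Z-\sum_t\xi_t=O(\Gamma+J).
$$
Multiplying the bound of Lemma 6 by $SAL$ gives
$$
\Gamma^2\le4R^2SAKL+16MZ+4M^2=O\big(R^2SAKL+M\Gamma+MJ+M^2\big).
$$
Hence $\Gamma=O(R\sqrt{SAKL}+M+J)$, which proves (2). ∎

## Appendix B. Auxiliary Lemma

The following is a time-uniform empirical Bernstein inequality of a standard kind (compare Howard et al., 2021). We prove it to keep the argument self-contained.

**Lemma 7.** *Let $\xi_1,\xi_2,\ldots$ be martingale differences with $|\xi_i|\le c$ and conditional variances $\sigma_i^2$. For $\delta\le1/e$, put*
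$$
m_n=\sum_{i\le n}\xi_i,\qquad v_n=\sum_{i\le n}\Big(\xi_i-\frac{m_n}n\Big)^2,\qquad\ell_n=\ln\frac1\delta+\ln\overline{\ln}\,n .
$$
*With probability at least $1-5\delta$, for all $n\ge1$,*
$$
|m_n|\le14\max\big\{\sqrt{v_n\ell_n},\ c\,\ell_n\big\}\qquad\text{and}\qquad v_n\le2\sum_{i\le n}\sigma_i^2+2c^2\ell_n .
$$

*Proof.* By scaling, assume $c=1$. For each integer $j\ge1$ and each sign, apply Ville's inequality to $X_i=1\pm2^{-j}\xi_i$ with failure probability $\delta/j^2$. These probabilities add up to less than $4\delta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get, for all $n$ and $j$,
$$
|m_n|\le2^{-j}\sum_{i\le n}\xi_i^2+2^j\ln(j^2/\delta).
$$
Moreover $\sum_{i\le n}\xi_i^2=v_n+m_n^2/n\le v_n+|m_n|$, so
$$
\tfrac12|m_n|\le2^{-j}v_n+2^j\ln(j^2/\delta). \tag{9}
$$
Take the least $j\ge1$ with $4^j\ell_n\ge v_n$. Then $2^{-j}v_n\le\sqrt{v_n\ell_n}$ and $2^j\ell_n\le2\max\{\sqrt{v_n\ell_n},\ell_n\}$. Either $j=1$ or $4^{j-1}<v_n\le n$. In both cases $j\le2\,\overline{\ln}\,n$, so $\ln(j^2/\delta)\le3\ell_n$. Substituting these bounds into (9) proves the first inequality.

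For the second, apply Ville's inequality to $X_i=(1+\xi_i^2)/(1+\sigma_i^2)$ with failure probability $\delta$. Since $x/2\le\ln(1+x)\le x$ on $[0,1]$,
$$
v_n\le\sum_{i\le n}\xi_i^2\le2\sum_{i\le n}\sigma_i^2+2\ln(1/\delta).\qquad\blacksquare
$$
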